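# Principal components as optimal summaries of large factor models with unknown orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether any summary of a large $n\times T$ panel, linear or not, can say more about weak factors than a few principal components do. A summary is restricted only by its size in bits and by being computed from the panel alone. We treat the orientation of the data as unknown: the joint law of loadings, factors and noise is invariant under rotations of the cross-section and of time. For every such law with bounded loadings and normalized factors, the sample eigenvalues and $r$ suitably chosen pairs of eigenvectors dominate all $B$-bit summaries, up to a mean square perturbation of order $(1+B/\min(n,T))/r$. Suppose next that $n$ and $T$ grow proportionally, and that the noise, which may be dependent and non-Gaussian, contains an independent Gaussian white component and has a limiting spectrum with regular edges. Then the components whose eigenvalues lie outside that spectrum asymptotically dominate all summaries of $o(nT)$ bits. In the spherical model with i.i.d. Gaussian factors, we find the limiting minimax error of forecasts built from such a summary, the history of the target and the current observation. A diffusion index forecast attains it. The order $nT$ is sharp: in that model, any fixed positive number of bits per entry allows strictly better forecasts of a target that depends on the factors.

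## 1 Introduction

Much of the empirical work with large panels has two steps. The panel is first reduced to a few principal components, and the components are then combined with other data, such as a series to be forecast (Stock and Watson (2002)). When the factors are strong, the first step is justified by consistency (Bai (2003)).

Onatski (2006, 2012) shows that this justification fails when the cumulative effects of the factors stay bounded. In the model $X=LF'+\varepsilon$ with white Gaussian noise, the principal components satisfy

$$\hat F=FQ+F^{\perp},\tag{1}$$

where $F^\perp$ is uniformly oriented and $Q$ tends to a diagonal matrix with entries below one. Below a threshold the entries are zero, and the diffusion index forecast is inconsistent even above it. This leaves open whether the fault lies with principal components or with the very idea of summarizing the panel. One could keep many more indexes, use nonlinear ones, or train an autoencoder.

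The question has content because principal components do discard useful information. A factor below the threshold is missed by the leading eigenvectors. Yet a forecaster who holds the raw panel and a related series $y$ can recover part of it from the weights $Xy$. We show that, when the orientation of the data is unknown, no small summary prepared without $y$ can preserve this information.

Our results take the form of a converse to (1). Let $M$ be any summary of $X$. We obtain

$$F=\hat FQ'+F^{\perp}+\Delta,\qquad Q=F'\hat F/T,\tag{2}$$

jointly with a similar formula for the loadings. Here $\Delta$ is small, and $F^\perp$ is uniformly oriented in the complement of $\hat F$ *even conditionally on $M$*.

Theorem 1 proves this in finite samples for every rotation invariant law with bounded loadings and factors. The retained components need not be the leading ones. Theorem 2 locates them when the noise contains a Gaussian white component, however small, and the limiting spectrum has regular edges: the components outside that spectrum dominate every summary of $o(nT)$ bits. In the spherical model there are at most as many of these as there are factors. Hence, for the forecasting problem of Section 3, raising the storage budget from order $n\log n$ to anything of smaller order than $n^2$ gains nothing in the limit.

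The earlier optimality results for principal components that we know of are of a different kind. They concern linear reconstruction (Baldi and Hornik (1989)), Gaussian vectors with known covariance (Chechik, Globerson, Tishby and Weiss (2005)), or estimation of the common component with no later data (Gavish and Donoho (2017), Miolane (2017)). Supervised methods, such as those of Bai and Ng (2008) and Kelly and Pruitt (2015), use the target before the panel is reduced. Our problem is one of compression with side information at the decoder, in the spirit of Wyner and Ziv (1976), except that the later use is not specified. Lower bounds under communication or memory constraints for principal components and related problems appear in Garber, Shamir and Srebro (2017), Dudeja and Hsu (2024), Price and Xun (2024), and the recent preprint [28]. They give orders of magnitude for particular estimation tasks, and do not identify a dominating summary.

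The proofs have two main ingredients. The first is Marton's (1986) idea of turning an information bound into a coupling, which we apply to the full matrices of sample eigenvectors. The second is a proof that no small set of eigenvectors inside the spectrum captures a noticeable part of the loadings. Such statements are usually derived from local laws (Bloemendal, Knowles, Yau and Yin (2016)). We instead follow a posterior moment while the Gaussian noise is removed, as in Eldan's (2013) stochastic localization. The Dirichlet form that appears is that of the eigenvector moment flow of Bourgade and Yau (2017), and we need only the global law to exploit it.

Section 2 gives the assumptions and main results, and Section 3 their econometric consequences. Section 4 contains the proofs and Section 5 concludes. Four auxiliary lemmas are proved in the Appendix.

## 2 Model, assumptions, and main results

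We observe

$$X=LF'+\varepsilon,\tag{3}$$

where $X$ is $n\times T$, $L$ is $n\times k$ and $F$ is $T\times k$. Unless stated otherwise, $k$ may depend on $n$. Let $p=\min(n,T)\ge6$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

**Assumption 1:** *For all orthogonal $O_1$ and $O_2$, the triple $(O_1L,\,O_2F,\,O_1\varepsilon O_2')$ has the same law as $(L,F,\varepsilon)$. Further, $E\|L\|^2+E\|F\|^2<\infty$.*

Any model satisfies the invariance after independent uniform rotations are applied to it. Lower bounds under Assumption 1 are therefore minimax lower bounds for every class of models that is closed under rotations. The assumption rules out prior knowledge tied to coordinates, for example that the loadings are sparse or the factors persistent.

A *summary* is a random element $M$ generated from $X$ by an arbitrary, possibly randomized, rule. The rule may depend on the law of $(L,F,\varepsilon)$. The summary has *size* $B$ if $I(X;M)\le B$. In particular, every file of $B$ bits has size $B$. A collection of $r$ indexes and their weights, stored with $O(\log n)$ digits, has size $O(r(n+T)\log n)$.

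Let $X=U\Sigma V'$ be a singular value decomposition with square orthogonal $U$ and $V$, drawn uniformly among all such decompositions and independently of $M$ given $X$. Put $\lambda_a=\Sigma_{aa}^2/T$ for $a\le p$, in decreasing order, and $\lambda_a=0$ for $a>p$. A *selection* is a set $J\subset\{1,\dots,\max(n,T)\}$ that is a function of the eigenvalues and has at most $p/2$ elements. Let $U_J$ and $V_J$ collect the columns of $U$ and $V$ with indices in $J$, and let

$$\mathcal P_J=(\lambda_1,\dots,\lambda_p,\ U_J,\ V_J).$$

The selected principal components are $\hat F=\sqrt T\,V_J$.

**Definition:** *The error $e_J(B)$ is the infimum of the numbers $e$ with the following property. For every summary $M$ of size $B$ there are matrices $L^*$ and $F^*$, on a possibly enlarged probability space, such that*

*a) $(L^*,F^*,\mathcal P_J)$ has the same law as $(L,F,\mathcal P_J)$, and $U_J'L^*=U_J'L$, $V_J'F^*=V_J'F$;*

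*b) $(L^*,F^*)$ and $M$ are independent conditionally on $\mathcal P_J$;*

*c) $E\|L-L^*\|^2+E\|F-F^*\|^2/T\le e$.*

Representation (2) follows on taking $\Delta=F-F^*$ and $F^\perp=(I-V_JV_J')F^*$.

A small $e_J(B)$ means that $\mathcal P_J$ dominates every summary of size $B$. Indeed, the holder of $\mathcal P_J$ can draw $\tilde M$ from the law of $M$ given $\mathcal P_J$. Then $(\tilde M,L,F)$ has the same law as $(M,L^*,F^*)$. For every loss that is 1-Lipschitz in $(L,F/\sqrt T)$, any decision rule therefore does as well with $\tilde M$ as with $M$, up to $e_J(B)^{1/2}$. Section 3 treats decisions that also use other data.

**Theorem 1:** *Let Assumption 1 hold, and let $\|L\|^2+\|F\|^2/T\le s$ almost surely. For every integer $1\le r\le p/2$ there is a selection $J$ with $r$ elements such that, for all $B$,*

$$e_J(B)\le \frac{Cs}{r}\Big(1+\frac Bp\Big),$$

*where $C$ is an absolute constant.*

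Apart from invariance, nothing is assumed about the noise or its dependence on $L$ and $F$. When $n$ and $T$ are comparable, a summary as large as $r_0$ series is dominated, with error of order $s\delta$, by $r_0/\delta$ principal components.

The selection in Theorem 1 depends on the law of the data. To read it off the spectrum we need more structure.

**Assumption 2:** *As $n\to\infty$,*

*i) $n/T\to c\in(0,\infty)$, and $\|L\|^2$ and $\|F\|^2/T$ are uniformly integrable;*

*ii) $\varepsilon=N+\sigma Z$, where $\sigma>0$ is fixed, $Z$ has i.i.d. $N(0,1)$ entries independent of $(L,F,N)$, and $(L,F,N)$ has the invariance of Assumption 1;*

*iii) the empirical distribution of the eigenvalues of $NN'/T$ converges weakly, in probability, to a non-random probability law.*

The matrix $N$ may be non-Gaussian, dependent in both dimensions, and dependent on $L$ and $F$. After random rotation, part ii) covers all Gaussian noise, independent of $(L,F)$, whose $nT\times nT$ covariance matrix is bounded below by $\sigma^2I$.

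By Dozier and Silverstein (2007a,b), the empirical distribution of $\lambda_1,\dots,\lambda_p$ then converges to a non-random law $\nu$. This law has a continuous density on $(0,\infty)$, which is analytic where it is positive. We call the open set $\mathcal B\subset(0,\infty)$ on which the density is positive the *bulk*. Lemma 3 below shows that $\nu(\mathcal B)=1$.

**Assumption 3:** *The bulk is a finite union of bounded intervals, and $\int\lambda(\lambda-x)^{-2}\nu(d\lambda)=\infty$ at each of their endpoints $x$.*

The integral diverges at any positive endpoint where the density vanishes like a square root. The Marčenko–Pastur law satisfies Assumption 3 for every $c$, including $c=1$.

In the next theorem, $a$ ranges over $1,\dots,p$ if $c\ne1$, and over $1,\dots,\max(n,T)$ if $c=1$.

**Theorem 2:** *Let Assumptions 1 and 2 hold and let $B=o(nT)$. Then $e_J(B)\to0$ in each of the following cases.*

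*i) For some compact $\mathcal K\subset\mathcal B$, the selection $J$ contains every $a$ with $\lambda_a\notin\mathcal K$, with probability tending to one.*

*ii) Assumption 3 holds and, for some $\delta_n\to0$, the selection $J$ contains every $a$ with $\operatorname{dist}(\lambda_a,\mathcal B)>\delta_n$, with probability tending to one.*

Since $\nu(\mathcal B)=1$, part ii) requires only a vanishing fraction of the components. They are the outliers on the scree plot, including any that lie in gaps of the bulk or below it.

The condition $\sigma>0$ cannot simply be dropped. Let $X$ be white Gaussian noise, let $L$ and $F/\sqrt T$ be its median pair of singular vectors, and put $\varepsilon=X-LF'$. Assumption 1 holds, the spectrum is Marčenko–Pastur, and there are no outliers. Nevertheless $O(n\log n)$ bits reveal $L$ up to sign.

We call the model *spherical* if the following conditions hold:

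- $k$ is fixed and $n/T\to c\in(0,\infty)$;
- $L$, $F$ and $\varepsilon$ are independent, and $\varepsilon$ has i.i.d. $N(0,\sigma^2)$ entries;
- $L$ is uniform on $\{L'L=D\}$, where $D=\operatorname{diag}(d_1,\dots,d_k)$ is fixed and $d_1>\dots>d_k>0$;
- $F$ either is uniform on $\{F'F=TI_k\}$ or has i.i.d. $N(0,1)$ entries.

**Corollary 1:** *In the spherical model, let $q$ be the number of $i$ with $d_i>\sqrt c\,\sigma^2$, and let $J=\{1,\dots,q\}$. Then $e_J(B)\to0$ whenever $B=o(nT)$.*

Thus the threshold $\sqrt c\,\sigma^2$ and the shrinkage in (1), which were derived for one estimator, describe the limits of all summaries of size $o(nT)$.

## 3 Econometric implications

A user of a summary normally has further data. Suppose that these are

$$S_t=\sqrt t\,h(L,F,\zeta)+\xi,$$

where $t>0$ is a signal-to-noise ratio and $\xi$ is a standard Gaussian vector. The nuisance variable $\zeta$ and the noise $\xi$ are independent of each other and of everything else. Let $E\|h\|^2<\infty$, and suppose that for all fixed arguments

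$$E_\zeta\|h(L,F,\zeta)-h(\tilde L,\tilde F,\zeta)\|^2\le K\big(T\|L-\tilde L\|^2+\|F-\tilde F\|^2\big).\tag{4}$$

This covers a target series that is a Lipschitz function of the factors, a second panel $h=\zeta F'$ with the same factors, and new observations $h=L\zeta'$ with the same loadings. For information $\mathcal I$, put

$$\mathcal R(t\mid\mathcal I)=T^{-1}E\|h-E[h\mid\mathcal I,S_t]\|^2.$$

**Proposition 1:** *Let Assumption 1 and (4) hold. For every selection $J$, every summary $M$ of size $B$, and all $t,\delta>0$,*

$$\mathcal R(t\mid M)\ge\mathcal R(t+\delta\mid\mathcal P_J)-K(1+t/\delta)\,e_J(B).$$

So when $e_J(B)\to0$ and $K$ is bounded, any advantage of another summary is erased by an arbitrarily small improvement in the user's own data.

Now consider the diffusion index equation

$$y_{t+1}=\beta'F_t+\eta_{t+1},\tag{5}$$

where $F_t'$ is row $t$ of $F$. The $\eta_t$ are i.i.d. $N(0,\sigma_\eta^2)$, with $\sigma_\eta>0$, and independent of everything else. Let $y=(y_2,\dots,y_{T+1})'$ and $\Pi=I-U_JU_J'$.

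**Proposition 2:** *Let Assumption 1 hold with $\|L\|^2\le s$. Let $J$ be a selection and $M$ a summary of size $B$. Every unit vector $g$ that is a function of $(M,y,\mathcal P_J,U_J'L)$ satisfies*

$$E\|g'\Pi L\|^2\le\Big(2+\frac{8s\|\beta\|^2T}{\sigma_\eta^2\,n}\Big)e_J(B)+\frac{16s}{n}.$$

Under the conditions of Theorem 2, with $s$ and $\|\beta\|/\sigma_\eta$ bounded, the right side tends to zero. Whatever weights a forecaster builds from the summary and the target, their exposure to the factors then comes entirely from the selected principal components.

In the spherical model with Gaussian factors we obtain the exact limit. Let $X_{T+1}=LF_{T+1}+\varepsilon_{T+1}$ be one more observation, and fix $\beta$ and $\sigma_\eta$. Define

$$\mathcal V_n(B)=\inf\ \sup_{L'L=D}E(\hat y-y_{T+2})^2 .$$

The infimum is over all summaries $M$ of the first $T$ observations that have size $B$ under uniform $L$, and over all forecasts $\hat y=\hat y(M,y,X_{T+1})$. Put

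$$\varrho_i^2=\frac{(d_i^2-c\sigma^4)_+}{d_i(d_i+\sigma^2)},\qquad \varsigma_i^2=\frac{d_i(d_i+\sigma^2)}{d_i+c\sigma^2},\qquad \mathcal V=\sigma_\eta^2+\sum_{i=1}^k(1-\varrho_i^2)\beta_i^2 .$$

**Proposition 3:** *Consider the spherical model with i.i.d. Gaussian factors.*

*i) If $B=o(nT)$, then $\liminf\mathcal V_n(B)\ge\mathcal V$.*

*ii) The mean squared error of the diffusion index forecast*

$$\hat y=\sum_{i\le q}\frac{V_{\cdot i}'y}{\sqrt T}\cdot\frac{U_{\cdot i}'X_{T+1}}{\varsigma_i}\tag{6}$$

*tends to $\mathcal V$ uniformly in $L$. This remains true when the singular vectors are stored in $O(n\log n)$ bits.*

*iii) If $\beta\neq0$, there is $\gamma>0$ such that $\limsup\mathcal V_n(RnT)\le\mathcal V-\gamma R$ for every $R\in(0,1]$.*

In (6), the first ratio is the least squares coefficient on the $i$-th principal component. The second is the new value of that component, scaled to have unit limiting variance.

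As an illustration, take one factor with $c=2$ and $d_1=\sigma=\sigma_\eta=\beta=1$. By part i), no summary of $o(nT)$ bits helps to forecast at all. With the raw panel, $Xy/T$ has squared cosine tending to $1/5$ with $L$. The index with these weights explains $1/6$ of the variance of $F_{T+1}$. Supervision is valuable here only if it is applied before the panel is reduced.

## 4 The proofs

### 4.1 Proof of Theorem 1

Let $l=U'L$ and $f=V'F/\sqrt T$ be the coordinates of the loadings and factors in the sample eigenbases.

**Lemma 1:** *Under Assumption 1, $U$ and $V$ have Haar distributions, and $U$, $V$ and $(\Sigma,l,f)$ are mutually independent. The matrices $E[ll'\mid\Sigma]$ and $E[ff'\mid\Sigma]$ are diagonal. Their diagonal entries, denoted $w^L_a$ and $w^F_a$, do not depend on $a$ for $a>p$. Moreover, $E[LL'\mid X]=U\operatorname{diag}(w^L)U'$ and $E[FF'/T\mid X]=V\operatorname{diag}(w^F)V'$.*

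We set $w_a^L=0$ for $a>n$ and $w_a^F=0$ for $a>T$.

**Lemma 2:** *Let $\pi$ be a law on the product of the orthogonal groups of dimensions $N_1,N_2\ge3$. There is a coupling of $(O_1,O_2)\sim\pi$ with a Haar distributed pair $(O_1^*,O_2^*)$ such that*

$$E\|O_1-O_1^*\|^2+E\|O_2-O_2^*\|^2\le C\Big(1+\frac{\mathrm{KL}(\pi\,\|\,\mathrm{Haar})}{\min(N_1,N_2)}\Big).$$

Fix any selection $J$ and any summary $M$ of size $B$. Choose orthonormal bases $U_\perp$ and $V_\perp$ of the complements of $U_J$ and $V_J$, as functions of $\mathcal P_J$. The unselected singular vectors can be written as $U_\perp O_1$ and $V_\perp O_2$. By Lemma 1, given $\mathcal P_J$ the pair $(O_1,O_2)$ is Haar distributed and independent of $(l,f)$. Both of its dimensions are at least $p/2$. With $l_J$ denoting the rows of $l$ in $J$,

$$L=U_Jl_J+U_\perp O_1l_{J^c},\qquad F/\sqrt T=V_Jf_J+V_\perp O_2f_{J^c}.\tag{7}$$

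Let $\pi$ be the law of $(O_1,O_2)$ given $(\mathcal P_J,M)$. Then

$$E\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar})=I(O_1,O_2;M\mid\mathcal P_J)\le I(U,\Sigma,V;M)=I(X;M)\le B.$$

Apply Lemma 2 conditionally on $(\mathcal P_J,M)$, using fresh randomness. Define $L^*$ and $F^*$ by (7) with $(O_1^*,O_2^*)$ in place of $(O_1,O_2)$.

Given $\Sigma$, the pair $(l,f)$ is independent of $(U,V,M,O_1^*,O_2^*)$. Given $(\mathcal P_J,M)$, the pair $(O_1^*,O_2^*)$ is Haar distributed. These two facts give properties a) and b).

Since $E[ll'\mid\Sigma]$ is diagonal,

$$E\|L-L^*\|^2=E\sum_{a\notin J}w_a^L\,\|(O_1-O_1^*)_{\cdot a}\|^2,$$

and likewise for $F$. Each squared column norm is at most 4, and $w\le\kappa+(w-\kappa)_+$ for any $\kappa>0$. Hence, for every selection and every $\kappa>0$,

$$e_J(B)\le C\kappa\Big(1+\frac Bp\Big)+4E\sum_{a\notin J}\big[(w^L_a-\kappa)_++(w^F_a-\kappa)_+\big].\tag{8}$$

Under the hypothesis of Theorem 1, the numbers $w^L_a+w^F_a$ sum to at most $s$. Let $J$ index the $r$ largest of them. The others are at most $s/r$, so (8) with $\kappa=s/r$ proves the theorem. □

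### 4.2 Proof of Theorem 2

Let $Y$ stand for $L$ or $F/\sqrt T$, and let $w_a$ be the corresponding weights. The main step is to show that, for every compact $\mathcal K\subset\mathcal B$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}E\sum_{a:\lambda_a\in\mathcal K}(w_a-K/p)_+=0.\tag{9}$$

We proceed as follows.

*a) Remove the Gaussian noise gradually, and bound the total interaction between large and small weights along the way.*

*b) Deduce that, at some slightly lower noise level, large weights carry little mass in the bulk.*

*c) Transfer this to the observed noise level, which gives (9).*

*d) Treat the edges and the zero eigenvalues, and apply (8).*

Replacing $Y$ by $Y1\{\|Y\|^2\le s\}$ changes the expectation in (9) by at most $E\|Y\|^21\{\|Y\|^2>s\}$. By uniform integrability and rescaling, we may therefore assume $\|Y\|\le1$ in steps a) to c). We write the argument for the loadings; for the factors, $V$ replaces $U$. Fix a compact $\mathcal K'\subset\mathcal B$ whose interior contains $\mathcal K$. Constants may depend on $\mathcal K$, $\mathcal K'$, $c$ and $\nu$.

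**Step a).** Let $W$ be a standard Brownian motion in the space of $n\times T$ matrices, independent of $(L,F,N)$, with $W(\sigma^2)=\sigma Z$. For $0\le\tau<\sigma^2$ put

$$X(\tau)=LF'+N+W(\sigma^2-\tau),\qquad A(\tau)=E[YY'\mid X(\tau)].$$

Then $X(0)=X$. The increments of $W$ after time $\sigma^2-\tau$ are independent of $(Y,X(\tau))$. So $A(\tau)$ is also the conditional expectation of $YY'$ given $\{X(\tau'):\tau'\le\tau\}$, and it is a bounded martingale.

Lemma 1 applies at each $\tau$. Thus $A(\tau)$ is diagonal in the singular basis of $X(\tau)$, with weights $w_a(\tau)$ that sum to at most one. In steps a) and b) all spectral quantities refer to $X(\tau)$.

By Bayes' formula, $A(\tau)=\alpha_\tau(X(\tau))$, where $\alpha_\tau$ is a ratio of two Gaussian convolutions. It is smooth in $(\tau,x)$, and

$$\alpha_\tau(O_1xO_2')=O_1\alpha_\tau(x)O_1'.\tag{10}$$

Let $G_{ab}$ be the norm of the linear functional $H\mapsto U_{\cdot a}'\,D\alpha_\tau[H]\,U_{\cdot b}$, where $D\alpha_\tau$ is the derivative at $X(\tau)$.

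For distinct $a,b\le p$, differentiate (10) along the rotations generated by

$$\Omega_1=U_{\cdot a}U_{\cdot b}'-U_{\cdot b}U_{\cdot a}',\qquad\Omega_2=V_{\cdot a}V_{\cdot b}'-V_{\cdot b}V_{\cdot a}'.$$

The argument moves in the direction

$$\Omega_1X(\tau)-X(\tau)\Omega_2=\sqrt T\,(\sqrt{\lambda_b}-\sqrt{\lambda_a})\,(U_{\cdot a}V_{\cdot b}'+U_{\cdot b}V_{\cdot a}').$$

The value moves in the direction $\Omega_1A-A\Omega_1$, whose $(a,b)$ entry in the basis $U$ is $w_b-w_a$. Therefore

$$G_{ab}^2\ge\frac{(w_b-w_a)^2}{2T(\sqrt{\lambda_b}-\sqrt{\lambda_a})^2}\ge\frac{\lambda_b\,(w_b-w_a)^2}{2T(\lambda_b-\lambda_a)^2}.\tag{11}$$

Call an index *light* if $w_a\le K/p$ and *heavy* if $w_a\ge2K/p$. Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,K/p]$ and $\varphi'=1$ on $[2K/p,\infty)$. Then $0\le\varphi(w)\le w$ for $w\ge0$.

Quadratic covariations do not depend on the direction of time. Those of $A(\tau)$ are therefore obtained from $D\alpha_\tau$ as for a smooth function of Brownian motion. Itô's formula for the martingale $A$, together with the standard formula for the second derivative of a trace function, gives for $\tau_1<\sigma^2$

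$$\frac12\int_0^{\tau_1}E\sum_{a,b}\frac{\varphi'(w_b)-\varphi'(w_a)}{w_b-w_a}\,G_{ab}^2\,d\tau\le E\operatorname{tr}\varphi(A(\tau_1))\le1 .$$

The ratio means $\varphi''(w_a)$ when $w_a=w_b$, and all terms are non-negative. If $a$ is light and $b$ is heavy, the ratio equals $1/(w_b-w_a)$, and $w_b-w_a\ge w_b/2$. Keeping only such pairs, in both orders, and using (11), we obtain

$$\int_0^{\tau_1}E\sum_{b\le p\ \mathrm{heavy}}w_b\,\frac{\lambda_b}{T}\sum_{a\le p\ \mathrm{light}}\frac1{(\lambda_a-\lambda_b)^2}\,d\tau\le4.\tag{12}$$

**Step b).** Let $\nu_\tau$ be the limiting distribution of $\lambda_1(\tau),\dots,\lambda_p(\tau)$.

**Lemma 3:** *Under Assumption 2, $\nu(\mathcal B)=1$. For every compact $\mathcal K'\subset\mathcal B$ there are $\gamma>0$ and $\bar\tau\in(0,\sigma^2)$ such that*

$$\int\frac{\nu_\tau(d\lambda)}{(\lambda-x)^2+\tau^2}\ge\frac\gamma\tau\qquad\text{for all }x\in\mathcal K',\ 0<\tau\le\bar\tau.$$

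Fix $\tau_1\le\bar\tau$, and take $K$ so large that $\tau_0=4/(\gamma K)<\tau_1$. At most $p/K$ indices are not light. For fixed $\tau$, the integrands in Lemma 3 are bounded and equicontinuous. Hence, for each $\tau\in[\tau_0,\tau_1]$, with probability tending to one and uniformly in $x\in\mathcal K'$,

$$\frac1p\sum_{a\le p\ \mathrm{light}}\frac1{(\lambda_a-x)^2+\tau^2}\ge\frac{3\gamma}{4\tau}-\frac1{K\tau^2}\ge\frac{\gamma}{2\tau}.$$

Let $H_n(\tau)$ be the expected sum of $w_b(\tau)$ over heavy $b$ with $\lambda_b(\tau)\in\mathcal K'$. That sum is at most one, and $\lambda_bp/T$ is bounded away from zero on $\mathcal K'$. So (12) and dominated convergence give

$$\limsup_{n\to\infty}\int_{\tau_0}^{\tau_1}H_n(\tau)\,\frac{d\tau}\tau\le C .$$

Consequently, for all large $n$ there is a non-random $\tau_n\in[\tau_0,\tau_1]$ with

$$H_n(\tau_n)\le 2C/\log(\tau_1/\tau_0).\tag{13}$$

**Step c).** Let $P$ be the projection on those singular vectors $U_{\cdot a}$ of $X$ itself for which $\lambda_a\in\mathcal K$ and $w_a>K^2/p$. It is a function of $X$ and has rank at most $p/K^2$. By the martingale property,

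$$E\sum_{a:\lambda_a\in\mathcal K}(w_a-K^2/p)_+\le E\operatorname{tr}PA(0)=E\operatorname{tr}PA(\tau_n).$$

Split the spectral decomposition of $A(\tau_n)$ into three non-negative parts.

- The indices that are not heavy contribute at most $(2K/p)(p/K^2)=2/K$.
- The heavy indices with $\lambda_b(\tau_n)\in\mathcal K'$ contribute at most $H_n(\tau_n)$.
- The rest contribute at most $E\|P\tilde P\|_{op}^2$, where $\tilde P$ is the spectral projection of $X(\tau_n)X(\tau_n)'/T$ for the complement of $\mathcal K'$.

To bound the last term, take an even, smooth, compactly supported $\psi$ with $\psi(\sqrt\lambda)=1$ on $\mathcal K$ and $\psi(\sqrt\lambda)=0$ off $\mathcal K'$. Let $\Psi(\tau)=\psi\big((X(\tau)X(\tau)'/T)^{1/2}\big)$. Then

$$P\tilde P=P\,\big(\Psi(0)-\Psi(\tau_n)\big)\,\tilde P.$$

The matrix $\Psi(\tau)$ is a diagonal block of $\psi$ applied to the symmetric matrix with zero diagonal blocks and off-diagonal blocks $X(\tau)/\sqrt T$ and its transpose. By Fourier inversion, $\psi$ is Lipschitz in operator norm on symmetric matrices. Hence

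$$E\|P\tilde P\|_{op}^2\le C\,E\|X-X(\tau_n)\|_{op}^2/T\le C\tau_1 .$$

Together with (13), this yields

$$\limsup_{n\to\infty}E\sum_{a:\lambda_a\in\mathcal K}(w_a-K^2/p)_+\le\frac2K+\frac{C}{\log(\gamma K\tau_1/4)}+C\tau_1 .$$

Letting $K\to\infty$ and then $\tau_1\to0$ proves (9).

**Step d).** We return to the untruncated weights and apply (8) with $\kappa=K/p$. For fixed $K$, the first term tends to zero because $B=o(p^2)$. By uniform integrability, the event on which $J$ misses a required index contributes $o(1)$ to the second term.

If $c\ne1$, the $|n-T|$ indices above $p$ have equal weights. They contribute at most

$$4E\big(\|L\|^2+\|F\|^2/T-K|n-T|/p\big)_+,$$

whose upper limit in $n$ tends to zero as $K\to\infty$. In case i), every other unselected index has $\lambda_a\in\mathcal K$, so (9) completes the proof.

For case ii) we need one more lemma.

**Lemma 4:** *Under Assumptions 1 and 2 there is a constant $C$ such that, for all $x\ge0$ and $\rho>0$,*

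$$\limsup_{n\to\infty}E\sum_{a:|\lambda_a-x|\le\rho}(w^L_a+w^F_a)\le C\Big(\int\frac{\lambda\,\nu(d\lambda)}{(\lambda-x)^2+\rho^2}\Big)^{-1}.$$

Let $\mathcal K$ be the bulk with the open $\rho$-neighborhoods of its endpoints removed. It is compact. Once $\delta_n<\rho$, each remaining unselected eigenvalue lies in $\mathcal K$ or within $\rho$ of an endpoint. Eigenvalues of the first kind are handled by (9). By Lemma 4, Assumption 3 and monotone convergence, the limiting contribution of the second kind tends to zero with $\rho$. □

### 4.3 Proof of Corollary 1

Assumptions 1 to 3 hold with $N=0$, and the bulk is the interval with endpoints $\sigma^2(1\pm\sqrt c)^2$. It is known that $\lambda_{q+1}$ converges in probability to the upper endpoint (Benaych-Georges and Nadakuditi (2012); see also Theorem 5 of Onatski (2006)).

If $c=1$, the lower endpoint is zero. If $c<1$, then $XX'\ge\varepsilon P_F\varepsilon'$, where $P_F$ projects on the complement of the columns of $F$. The right side is a Wishart matrix with $T-k$ degrees of freedom. By Bai and Yin (1993), $\lambda_p\ge\sigma^2(1-\sqrt c)^2-o_p(1)$. If $c>1$, the same argument applies to $X'X$ and $L$.

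So $J=\{1,\dots,q\}$ satisfies case ii) of Theorem 2 for some slowly vanishing $\delta_n$. □

### 4.4 Proofs of Propositions 1 and 2

Fix $e>e_J(B)$ and take $(L^*,F^*)$ from the Definition, independent of $\zeta$, $\xi$ and $\eta$. At the end of each proof we let $e$ decrease to $e_J(B)$.

For Proposition 1, let $S_t^*=\sqrt t\,h(L^*,F^*,\zeta)+\xi$. It is independent of $M$ given $\mathcal P_J$. Hence $I(S_t;M\mid\mathcal P_J)$ is at most the relative entropy of the law of $(S_t,M,\mathcal P_J)$ with respect to that of $(S_t^*,M,\mathcal P_J)$. Conditioning further on $(L,F,L^*,F^*,\zeta)$ and using (4), we get

$$I(S_t;M\mid\mathcal P_J)\le tKTe/2.$$

Since $S_t$ depends on the other variables only through $h$, the left side equals $I(S_t;h\mid\mathcal P_J)-I(S_t;h\mid\mathcal P_J,M)$. By Guo, Shamai and Verdú (2005), the derivative in $t$ of each term is half the corresponding minimum mean squared error. Applying this at $t+\delta$,

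$$\int_0^{t+\delta}\big[\mathcal R(u\mid\mathcal P_J)-\mathcal R(u\mid\mathcal P_J,M)\big]du\le(t+\delta)Ke .$$

The integrand is non-negative. Both risks are non-increasing in $u$, so on $[t,t+\delta]$ the integrand is at least $\mathcal R(t+\delta\mid\mathcal P_J)-\mathcal R(t\mid M)$. This proves Proposition 1.

For Proposition 2, let $\mathcal G=(M,\mathcal P_J,U_J'L)$ and $y^*=y+(F^*-F)\beta$. By a), b) and (7), the law of $\Pi L^*$ given $(\mathcal G,y^*)$ is invariant under rotations of the range of $\Pi$. That range has dimension $n'\ge n/2$.

If $u$ is uniform on the unit sphere of $\mathbb R^{n'}$, the even moments of $\sqrt{n'}u_1$ are at most those of $N(0,1)$. Hence $E\exp(n'u_1^2/4)\le\sqrt2$. Jensen's inequality over the columns of $\Pi L^*$ then gives

$$E\exp\Big(\frac n{8s}\|g(\mathcal G,y^*)'\Pi L^*\|^2\Big)\le\sqrt2 .$$

The relative entropy of the law of $(\mathcal G,L^*,y)$ with respect to that of $(\mathcal G,L^*,y^*)$ is at most $\|\beta\|^2Te/(2\sigma_\eta^2)$. By the variational formula for relative entropy,

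$$\frac n{8s}E\|g(\mathcal G,y)'\Pi L^*\|^2\le\frac{\|\beta\|^2Te}{2\sigma_\eta^2}+1 .$$

Finally, $\|g'\Pi L\|^2\le2\|g'\Pi L^*\|^2+2\|L-L^*\|^2$. □

### 4.5 Proof of Proposition 3

Let $J=\{1,\dots,q\}$. Choose the sign of each pair $(U_{\cdot i},V_{\cdot i})$ so that $U_{\cdot i}'L_{\cdot i}\ge0$ when stating limits; the forecasts and projections below do not depend on this choice. We use the known limits (Onatski (2006), Paul (2007), Benaych-Georges and Nadakuditi (2012))

$$\sqrt{\lambda_i}\xrightarrow{p}\frac{d_i+\sigma^2}{\varsigma_i},\qquad U_{\cdot i}'L_{\cdot j}\xrightarrow{p}\varrho_i\varsigma_i\,1\{i=j\},\qquad i\le q,\ j\le k.\tag{14}$$

Note that $\sigma^2/\varsigma_i^2=1-\varrho_i^2$ for $i\le q$.

**Part i).** Draw $L$ uniformly and give the forecaster $\mathcal G$ as well. Let $\Gamma=E[\Pi LL'\Pi\mid\mathcal G,y]$. Apply Proposition 2 to the leading eigenvector of $\Gamma$. By Corollary 1, $E\|\Gamma\|_{op}\to0$.

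Condition on $(\mathcal G,y,F_{T+1})$. Then $\Pi X_{T+1}=v+\Pi\varepsilon_{T+1}$, with $v=\Pi LF_{T+1}$, is independent of $U_J'X_{T+1}$. Its $\chi^2$ divergence from the law of $\Pi\varepsilon_{T+1}$ equals

$$E\exp(v_1'v_2/\sigma^2)-1,$$

where $v_1$ and $v_2$ are conditionally independent copies of $v$. We have $|v_1'v_2|\le d_1\|F_{T+1}\|^2$ and $E(v_1'v_2)^2\le d_1\|F_{T+1}\|^4\|\Gamma\|_{op}$. So the divergence tends to zero in probability.

The joint law of $(F_{T+1},\mathcal G,y,X_{T+1})$ is therefore within $o(1)$, in total variation, of the law obtained by deleting $v$. Under both laws $\beta'F_{T+1}$ has the same Gaussian distribution. By truncation, its minimum mean squared errors under the two laws differ by $o(1)$.

Once $v$ is deleted, the only informative observation is $U_J'X_{T+1}=U_J'LF_{T+1}+U_J'\varepsilon_{T+1}$, and $U_J'L$ is known. By (14), the minimum mean squared error is

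$$E\,\beta'\big(I_k+L'U_JU_J'L/\sigma^2\big)^{-1}\beta\to\sum_i(1-\varrho_i^2)\beta_i^2 .$$

Adding the variance of $\eta_{T+2}$ proves i).

**Part ii).** Fix $L$. Given the first $T$ observations and $y$, a forecast $g'X_{T+1}$ has mean squared error

$$\sigma_\eta^2+\|\beta-L'g\|^2+\sigma^2\|g\|^2.\tag{15}$$

By Gaussian regression, $y$ equals $X'L(D+\sigma^2I_k)^{-1}\beta$ plus a Gaussian white vector independent of $X$. With (14), this gives $V_{\cdot i}'y/\sqrt T\xrightarrow{p}\varrho_i\beta_i$.

Let $g_0$ be the weight vector of (6). Then

$$(L'g_0)_i\xrightarrow{p}\varrho_i^2\beta_i,\qquad\sigma^2\|g_0\|^2\xrightarrow{p}\sum_i\varrho_i^2(1-\varrho_i^2)\beta_i^2 .$$

So (15) tends to $\mathcal V$ in probability. Since $\|g_0\|\le C\|y\|/\sqrt T$, its expectation converges too, and by symmetry the expectation does not depend on $L$.

Rounding the singular vectors to multiples of $1/n$ uses $O(n\log n)$ bits. It changes $g_0$ by $O(n^{-1/2})\|y\|/\sqrt T$, which does not affect the limit.

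**Part iii).** In addition, store the first $\lfloor\delta T\rfloor$ columns of $X$, where $0<\delta\le1$. Round each entry at random to an adjacent integer so that the rounded column $\tilde X_t$ has conditional mean $X_t$. An integer variable with bounded second moment has bounded entropy. The summary therefore has size at most $C_0\delta nT$ for large $n$, with a constant $C_0\ge1$.

Put

$$g_1=\frac1T\sum_{t\le\delta T}\Pi\tilde X_ty_{t+1}.$$

The vectors $\tilde X_ty_{t+1}$ are i.i.d. with mean $L\beta$ and second moment $O(n)$. Hence $E\|g_1\|^2\le C\delta$, uniformly in $L$.

Since $g_1$ is orthogonal to $g_0$, replacing $g_0$ by $g_0+\theta g_1$ changes the expectation of (15) by at most

$$-2\theta\,E\,g_1'L(\beta-L'g_0)+C\theta^2\delta.\tag{16}$$

The rounding is unbiased, and $\Pi$ and $g_0$ are symmetric functions of the pairs $(X_t,y_{t+1})$. So the expectation in (16) equals $\lfloor\delta T\rfloor/T$ times the expectation of $T^{-1}y'X'\Pi L(\beta-L'g_0)$, which does not depend on $L$.

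By the law of large numbers, $L'Xy/T\xrightarrow{p}D\beta$. By (14) and part ii), the $i$-th entry of $L'U_JU_J'Xy/T$ tends to $\varrho_i^2(d_i+\sigma^2)\beta_i$. All these variables have bounded moments. The expectation in (16) therefore tends to

$$\delta\sum_i\min\Big(d_i,\frac{c\sigma^4}{d_i}\Big)(1-\varrho_i^2)\beta_i^2>0 .$$

For a small fixed $\theta>0$, the limit of (16) is at most $-\gamma'\delta$ with $\gamma'>0$. As in part ii), rounding the singular vectors has a negligible effect. Taking $\delta=R/C_0$ completes the proof. □

## 5 Conclusion

When the orientation of the data is unknown, principal components are the right way to summarize a large panel even where they are inconsistent. For every invariant law with bounded loadings and factors, suitably chosen components dominate all summaries of a comparable size, with the error given by Theorem 1. Under Assumptions 1 to 3, the outlying components dominate all summaries of $o(nT)$ bits. In the spherical Gaussian model, the excess error of the diffusion index forecast over the best forecast from the raw panel is the cost of reducing the panel before the target is known.

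Three limitations should be kept in mind. First, structure tied to coordinates, such as sparse loadings or persistent factors, violates Assumption 1 and may allow better summaries. Second, Theorem 2 gives no rate of convergence. Third, we have shown that a fixed positive number of bits per entry improves on principal components, but we have not found the best use of such a budget.

## 6 Appendix

**Proof of Lemma 1:** The decomposition is drawn uniformly. So rotating the data by $(O_1,O_2)$ replaces $(U,V)$, in law, by $(O_1U,O_2V)$ and leaves $(\Sigma,l,f)$ unchanged. By Assumption 1, $(O_1U,O_2V,\Sigma,l,f)$ has the same law as $(U,V,\Sigma,l,f)$ for all $O_1$ and $O_2$. This proves the first claim.

A uniform decomposition remains uniform if we change the signs of the $a$-th columns of both $U$ and $V$, or permute the columns beyond the $p$-th. The law of $(l,f)$ given $\Sigma$ is therefore invariant under the same operations on rows. This proves the claims about $E[ll'\mid\Sigma]$ and $E[ff'\mid\Sigma]$.

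Finally, $(U,V)$ is independent of $(L,F)$ given $X$. Hence $E[LL'\mid X]=E[LL'\mid U,\Sigma,V]=U\,E[ll'\mid\Sigma]\,U'$, and similarly for $F$. □

**Proof of Lemma 2:** With the metric induced by the Frobenius norm, $SO(N)$ has Ricci curvature $(N-2)/4$ (Anderson, Guionnet and Zeitouni (2010), Appendix F). On a compact connected manifold with Ricci curvature at least $R>0$, any law can be coupled with the uniform law at mean squared geodesic distance at most $2\,\mathrm{KL}/R$ (Otto and Villani (2000)). The geodesic distance dominates the Frobenius distance.

Apply this result on each of the four connected components of the product of groups, to $\pi$ conditioned on that component. By the chain rule, the average of the four relative entropies is at most $\mathrm{KL}(\pi\,\|\,\mathrm{Haar})$. The coupled pair is uniform conditionally on its component.

Now multiply the first column of each of the two matrices by an independent random sign. This makes the pair Haar distributed and moves each matrix by at most 2. □

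**Proof of Lemma 3:** Transposing $X$ only rescales $\nu$ and $\nu_\tau$, so we may assume $c\le1$. We use the following result of Dozier and Silverstein (2007a). Let $R$ be independent of $Z$, and let the spectral distribution of $RR'/T$ converge to a non-random law $H$. Then that of $(R+\sqrt\tau Z)(R+\sqrt\tau Z)'/T$ converges to a law whose Stieltjes transform $m=m(z)$ satisfies

$$m=\int\frac{H(d\lambda)}{\lambda/\chi-\chi z+\tau(1-c)},\qquad\chi=1+\tau cm.\tag{17}$$

Their result is stated for almost sure convergence, and extends to convergence in probability by passing to subsequences. We apply it with $R=X(\tau)$, so that $H=\nu_\tau$ and $m$ is the Stieltjes transform of $\nu$. This is the rectangular analog of the subordination used by Biane (1997).

At $z=-u<0$, all three terms of the denominator in (17) are non-negative. So $m\le1/(\tau cmu)$, and $um(-u)\to0$ as $u\downarrow0$. Hence $\nu$ has no atom at zero, and $\nu(\mathcal B)=1$.

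Now take $z=x+i\tau$ with $x\in\mathcal K'$. The density of $\nu$ is positive and analytic near $\mathcal K'$. Therefore $|m|\le C$ and $\operatorname{Im}m\ge1/C$ for small $\tau$. Rewrite (17) as

$$\frac m\chi=\int\frac{\nu_\tau(d\lambda)}{\lambda-\omega},\qquad\omega=\chi^2z-\tau(1-c)\chi=x+\tau\big(i+2cxm-1+c\big)+O(\tau^2).$$

For small $\tau$ we have $|\omega-x|\le C\tau$ and $\operatorname{Im}\omega\ge\tau/2$. It follows that $(\lambda-x)^2+\tau^2\le C|\lambda-\omega|^2$ for all real $\lambda$. Taking imaginary parts,

$$C\int\frac{\nu_\tau(d\lambda)}{(\lambda-x)^2+\tau^2}\ge\int\frac{\nu_\tau(d\lambda)}{|\lambda-\omega|^2}=\frac{\operatorname{Im}m}{|\chi|^2\operatorname{Im}\omega}\ge\frac1{C'\tau}.\qquad\square$$

**Proof of Lemma 4:** Let $P$ be the spectral projection of $XX'/T$ for $[x-\rho,x+\rho]$. By Lemma 1, the expected sum of the $w_a^L$ over this window is $E\|PL\|^2$.

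Condition on $(L,F,N)$ and fix a unit vector $u$. Put

$$z=x+i\rho,\qquad v=X'u/\sqrt T,\qquad S=X'(I-uu')X/T,\qquad\Xi=S\big((S-x)^2+\rho^2\big)^{-1}.$$

The Schur complement formula gives

$$u'(XX'/T-z)^{-1}u=-\big(z+z\,v'(S-z)^{-1}v\big)^{-1}.$$

The expression in the large parentheses has imaginary part $\rho(1+v'\Xi v)$. Hence

$$u'Pu\le2\rho\operatorname{Im}u'(XX'/T-z)^{-1}u\le\frac2{1+v'\Xi v}.$$

The vector $v$ is a constant plus $\sigma Z'u/\sqrt T$, and $Z'u$ is independent of $S$. By Anderson's (1955) inequality, given $S$ the variable $v'\Xi v$ is stochastically larger than $\sigma^2u'Z\Xi Z'u/T$.

Since $\|\Xi\|_{op}$ is bounded, the last variable differs from $\sigma^2\operatorname{tr}\Xi/T$ by $O(T^{-1/2})$ in $L^2$. The matrix $S$ is a rank one perturbation of $X'X/T$, so by interlacing

$$\frac1T\operatorname{tr}\Xi=\frac1T\sum_{a\le p}\frac{\lambda_a}{(\lambda_a-x)^2+\rho^2}+O(1/T)\xrightarrow{p}\min(c,1)\,\mathcal J,$$

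where $\mathcal J$ is the integral in the statement of the lemma. All these errors are uniform in $u$. Therefore

$$\sup_uE[u'Pu\mid L,F,N]\le\frac2{\sigma^2\min(c,1)\,\mathcal J}+o_p(1),$$

and the left side is at most one.

Apply this bound to the direction of each column of $L$, sum over the columns, and use the uniform integrability of $\|L\|^2$. This proves the bound for $w^L$. The same argument applied to $X'X/T$ proves it for $w^F$. □

## References

[1] Anderson, G.W., A. Guionnet, and O. Zeitouni (2010) *An Introduction to Random Matrices*, Cambridge University Press.

[2] Anderson, T.W. (1955) "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", Proceedings of the American Mathematical Society 6.

[3] Bai, J. (2003) "Inferential theory for factor models of large dimensions", Econometrica 71.

[4] Bai, J., and S. Ng (2008) "Forecasting economic time series using targeted predictors", Journal of Econometrics 146.

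[5] Bai, Z.D., and Y.Q. Yin (1993) "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix", Annals of Probability 21.

[6] Baldi, P., and K. Hornik (1989) "Neural networks and principal component analysis: learning from examples without local minima", Neural Networks 2.

[7] Benaych-Georges, F., and R.R. Nadakuditi (2012) "The singular values and vectors of low rank perturbations of large rectangular random matrices", Journal of Multivariate Analysis 111.

[8] Biane, P. (1997) "On the free convolution with a semi-circular distribution", Indiana University Mathematics Journal 46.

[9] Bloemendal, A., A. Knowles, H.-T. Yau, and J. Yin (2016) "On the principal components of sample covariance matrices", Probability Theory and Related Fields 164.

[10] Bourgade, P., and H.-T. Yau (2017) "The eigenvector moment flow and local quantum unique ergodicity", Communications in Mathematical Physics 350.

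[11] Chechik, G., A. Globerson, N. Tishby, and Y. Weiss (2005) "Information bottleneck for Gaussian variables", Journal of Machine Learning Research 6.

[12] Dozier, R.B., and J.W. Silverstein (2007a) "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices", and (2007b) "Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices", Journal of Multivariate Analysis 98.

[13] Dudeja, R., and D. Hsu (2024) "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity", arXiv:2204.07526.

[14] Eldan, R. (2013) "Thin shell implies spectral gap up to polylog via a stochastic localization scheme", Geometric and Functional Analysis 23.

[15] Garber, D., O. Shamir, and N. Srebro (2017) "Communication-efficient algorithms for distributed stochastic principal component analysis", arXiv:1702.08169.

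[16] Gavish, M., and D.L. Donoho (2017) "Optimal shrinkage of singular values", IEEE Transactions on Information Theory 63.

[17] Guo, D., S. Shamai, and S. Verdú (2005) "Mutual information and minimum mean-square error in Gaussian channels", IEEE Transactions on Information Theory 51.

[18] Kelly, B., and S. Pruitt (2015) "The three-pass regression filter: a new approach to forecasting using many predictors", Journal of Econometrics 186.

[19] Marton, K. (1986) "A simple proof of the blowing-up lemma", IEEE Transactions on Information Theory 32.

[20] Miolane, L. (2017) "Fundamental limits of low-rank matrix estimation: the non-symmetric case", arXiv:1702.00473.

[21] Onatski, A. (2006) "Asymptotic distribution of principal components estimator of large spherical factor models", manuscript, Columbia University.

[22] Onatski, A. (2012) "Asymptotics of the principal components estimator of large factor models with weakly influential factors", Journal of Econometrics 168.

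[23] Otto, F., and C. Villani (2000) "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality", Journal of Functional Analysis 173.

[24] Paul, D. (2007) "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model", Statistica Sinica 17.

[25] Price, E., and Z. Xun (2024) "Spectral guarantees for adversarial streaming PCA", arXiv:2408.10332.

[26] Stock, J., and M. Watson (2002) "Macroeconomic forecasting using diffusion indexes", Journal of Business and Economic Statistics 20.

[27] Wyner, A., and J. Ziv (1976) "The rate-distortion function for source coding with side information at the decoder", IEEE Transactions on Information Theory 22.

[28] "Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities", preprint, arXiv:2612.46744.
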